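# One Bit Aggregation Is Order-Optimal at Every SNR for High-Dimensional Nonconvex Federated Edge Learning With Symmetric Unimodal Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— In SignSGD-based federated edge learning (FEEL), devices send gradient signs to a base station (BS) over a noisy uplink. Li, Wang, Zhang and Wu bounded the convergence rate of this system for orthogonal links assisted by a reconfigurable intelligent surface (RIS). Their bound requires growing batches and sufficiently reliable links, and its statistical term grows with the bit error rates. We remove all three limitations and prove a matching converse. We keep their assumptions of a common smooth loss, symmetric unimodal gradient noise of bounded variance, and a static known channel. For every multi-antenna uplink, orthogonal or shared, we determine up to an absolute constant the number of rounds needed to reach expected gradient $\ell_1$ norm $\epsilon$, for small $\epsilon$ and model dimension $\tilde\Omega(\epsilon^{-4})$. A scheme that repeats one sign per coordinate attains this number. The converse covers every scheme in which the BS chooses the query points, with arbitrary analog or digital codes and unlimited feedback. It extends to local steps unless a single device could train as fast alone. For equal links, the optimal number of rounds has terms of order $\epsilon^{-2}$, $\epsilon^{-3}$ and $\epsilon^{-4}$, and the last does not depend on the channel. We also determine the optimal order for memoryless encoders, which can be worse by the inverse signal-to-noise ratio (SNR).**

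***Index Terms*— Federated edge learning, SignSGD, reconfigurable intelligent surface, over-the-air computation, minimax lower bound.**

## I. Introduction

Federated edge learning (FEEL) trains a model from stochastic gradients computed at wireless devices. Because the uplink is scarce, it is attractive to send only the sign of each gradient entry and let the base station (BS) take a vote [2]. The signs are then corrupted by channel noise. A reconfigurable intelligent surface (RIS) can strengthen the links, but configuring it requires knowing how the links determine the training time.

Li, Wang, Zhang and Wu [1] studied this question under orthogonal frequency division multiple access (OFDMA). Their main result, [1, Theorem 2], is the error-free bound of [2] with two scaling factors that depend on the bit error rates (BERs). It does not say whether this degradation is necessary, or whether a richer transmission scheme would train faster. This paper answers both questions for high-dimensional models.

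### A. State-of-the-Art

For error-free links, small-batch guarantees for SignSGD appear in [3], [4], and weighted voting for workers of unequal quality in [5]. Tao, Yu and Zhang [6] recently proved matching upper and lower bounds for the SignSGD algorithm itself, without a channel. One-bit over-the-air aggregation was introduced in [7], and retransmissions for analog over-the-air learning were analyzed in [8]. Like [1], these two works give upper bounds for particular schemes.

Converses for Gaussian channels are known for convex optimization and for estimation. Jha, Mayekar and Tyagi [9] treat one device. Jha [10] treats a scalar multiple access channel with equal gains, where each codeword encodes the current gradient. Over-the-air estimation is studied in [11], and Barnes and Özgür [12] bound Fisher information by mutual information for interactive protocols.

For nonconvex losses, the standard lower bounds use a chain of hidden directions [13], [14]. They have been extended to classes of compression operators [15], and a chain whose directions must be estimated from many weak observations appears in [16]. These bounds do not involve a channel. We know of no earlier work that determines the nonconvex round complexity of the model in [1].

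### B. Motivations and Contributions

The bound of [1] takes a batch size proportional to the number of rounds. It gives no guarantee once the links are weak enough, and its statistical term is inflated by the BERs at every accuracy. Under the learning assumptions of [1] and for a static known channel, we prove the following.

- **A convergence rate for every channel and batch size.** We define an effective number of devices $\kappa(\tau)$ and bound the rate of a one-bit scheme in terms of it (Theorem 1). The bound is never worse than that of [1] by more than an absolute constant. On any fixed channel, it has the error-free order for all small $\epsilon$.
- **A matching converse.** In high dimension, no scheme in which the BS chooses the query points is faster by more than an absolute constant (Theorem 2). The same holds with local steps, unless one device could train as fast alone. Each step of the hard instance forces the BS to learn a number of bits proportional to the whole model size.
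- **A separation from the protocol of [1].** Theorem 2 also gives the optimal order for memoryless encoders, a class that contains that protocol. On equal orthogonal links with SNR $\lambda\le1$, and for small $\epsilon$, every such scheme is slower than ours by a factor of order $1/\lambda$ in the worst case.

Section II describes the models and Section III states the bounds. Section IV treats resource allocation, Section V evaluates the bounds for equal links, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $(x)_+=\max\{x,0\}$. Scalar functions act entrywise on vectors, and $\mathrm{sign}(0)$ is a fair random sign. We write $x\asymp y$ if $x/y$ lies between two positive absolute constants. Logarithms are natural.

## II. Learning and Communication Models

### A. Learning Model

A BS and $K$ devices minimize a common loss $F:\mathbb R^q\to\mathbb R$, starting from $\mathbf w^{(0)}=\mathbf 0$. In each *round*, every device evaluates $n_b$ stochastic gradients, each on a fresh sample, and the uplink is then used for $q$ slots. The loss is accessible only through these evaluations. As in [1], the downlink is error-free. After $N$ rounds the BS outputs $\hat{\mathbf w}$, and the goal is $\mathbb E\|\nabla F(\hat{\mathbf w})\|_1\le\epsilon$.

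In the lower bounds, all parties may use private and shared randomness, and the BS may send unlimited feedback after every slot. We distinguish three nested classes of schemes.

- **Local:** each device chooses its query points and channel inputs from everything it has seen. This includes local steps.
- **BS-driven:** the BS chooses all query points of a round at its start. They may differ across devices and samples. The encoders remain arbitrary.
- **Memoryless:** the scheme is BS-driven, and the inputs of a device in a round depend only on its gradients from that round, the messages of the BS, and the random seeds.

The protocol of [1] is memoryless.

### B. RIS-Assisted Communication Model

The BS has $J$ antennas and there are $M$ sub-bands. Device $k$ uses sub-band $m_k$ with power $p_k$. Let $\mathbf h_k\in\mathbb C^{JM}$ vanish outside block $m_k$, and in that block equal

$$\frac{\sqrt{p_k}}{\sigma_0}\left(\mathbf G_{k,m_k}\boldsymbol\Theta\mathbf h^r_{k,m_k}+\mathbf h^d_{k,m_k}\right).$$

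Here $\boldsymbol\Theta$ is the RIS matrix, $\sigma_0^2$ is the receiver noise power, and $\mathbf G$, $\mathbf h^r$, $\mathbf h^d$ are the RIS–BS, device–RIS and direct channels. In each slot the BS receives

$$\mathbf y=\sum_{k=1}^K\mathbf h_kx_k+\mathbf n,\qquad \mathbf n\sim\mathcal{CN}(\mathbf 0,\mathbf I),\tag{1}$$

with independent noise across slots. In every round, the $q$ inputs of each device have total energy at most $q$.

The vectors $\mathbf h_k$ are fixed and known, and are otherwise arbitrary. We discard devices with $\mathbf h_k=\mathbf 0$, and write $\lambda_k=\|\mathbf h_k\|^2$ for the SNR of device $k$. Under OFDMA the $\mathbf h_k$ are orthogonal, and binary phase shift keying has BER $Q(\sqrt{2\lambda_k})$, where $Q$ is the Gaussian tail function. Unlike [1], we also allow devices to share a sub-band.

## III. Convergence Rate Analysis and Problem Formulation

### A. Assumptions and Preliminaries

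Fix $\Delta,L,\sigma>0$. We use the four assumptions of [1], stated for single samples.

*Assumption 1 (Lower bound):* $F(\mathbf 0)-\inf F\le\Delta$.

*Assumption 2 (Smoothness):* There are $L_i\ge0$ with $\sum_iL_i\le L$ such that, for all $\mathbf w,\mathbf w'$,

$$|F(\mathbf w')-F(\mathbf w)-\nabla F(\mathbf w)^\top(\mathbf w'-\mathbf w)|\le\tfrac12\sum_iL_i(w_i'-w_i)^2.$$

*Assumption 3 (Variance bound):* Stochastic gradients use independent samples and are unbiased for $\nabla F$. Entry $i$ has variance at most $\sigma_i^2$, where $\sum_i\sigma_i\le\sigma$.

*Assumption 4 (Noise shape):* Each entry of a stochastic gradient is symmetric and unimodal about its mean.

For an integer $\tau\ge1$, define the *effective number of devices*

$$\kappa(\tau)=\min\left\{\sum_{k=1}^K\frac{\tau}{\tau+\nu_k}\;:\;\nu_k\ge0,\ \ \sum_{k=1}^K\nu_k\mathbf h_k\mathbf h_k^H\preceq\mathbf I\right\}.\tag{2}$$

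The constraint says that the receiver noise contains an independent component of variance $\nu_k$ on the input of each device. It forces $\nu_k\le1/\lambda_k$, and it is satisfied by $\nu_k=1/(K\lambda_k)$. Hence

$$\sum_k\frac{\tau\lambda_k}{1+\tau\lambda_k}\le\kappa(\tau)\le\sum_k\frac{K\tau\lambda_k}{1+K\tau\lambda_k}.\tag{3}$$

The left inequality is an equality under OFDMA. By convexity, the right one is an equality when all $\mathbf h_k$ coincide.

The first lemma turns (2) into a receive combiner and voting weights.

*Lemma 1:* There are $\mathbf f\in\mathbb C^{JM}$ and $\alpha_1,\dots,\alpha_K\ge0$ with

$$\|\mathbf f\|\le1,\quad\sum_k\alpha_k^2\le1,\quad\alpha_k\le\sqrt{2\tau}\,|\mathbf f^H\mathbf h_k|,\quad\Big(\sum_k\alpha_k\Big)^2\ge\tfrac23\kappa(\tau).\tag{4}$$

*Proof:* See Appendix A.

### B. Learning Convergence Analysis

The scheme combines sign voting [2], unequal weights [5] and retransmission [8]. One parameter $\tau$ sets both the number of accumulated batches and the number of repetitions.

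**Algorithm 1 (Framed one-bit aggregation).** Take $\mathbf f$ and $\alpha_k$ satisfying (4). Put $c_k=\alpha_k/(\sqrt{2\tau}\,\mathbf f^H\mathbf h_k)$, or $c_k=0$ if $\alpha_k=0$, so that $|c_k|\le1$. In frame $n=0,\dots,T-1$:

1. Device $k$ averages $\tau n_b$ stochastic gradients at $\mathbf w^{(n)}$ and takes the sign vector $\tilde{\mathbf g}_k$.
2. In each of $\tau$ rounds, it sends $c_k\tilde g_{k,i}$ in slot $i$.
3. The BS adds the $\tau$ outputs of slot $i$ to get $\bar{\mathbf y}_i$. It draws $\zeta_i\sim\mathcal N(0,1-\|\mathbf f\|^2)$ and sets
$$v_i^{(n)}=\mathrm{sign}\big(\sqrt{2/\tau}\,\mathrm{Re}(\mathbf f^H\bar{\mathbf y}_i)+\zeta_i\big).$$
4. The BS broadcasts $\mathbf v^{(n)}$, and $\mathbf w^{(n+1)}=\mathbf w^{(n)}-\eta\mathbf v^{(n)}$.

The output $\hat{\mathbf w}$ is drawn uniformly from $\mathbf w^{(0)},\dots,\mathbf w^{(T-1)}$.

The last round of step 1 is the first round of step 2, so $N=(2\tau-1)T$. The algorithm is BS-driven, and it is memoryless for $\tau=1$.

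Under OFDMA no precoding is needed. With $\theta_k=\tau\lambda_k/(1+\tau\lambda_k)$, the choice $\alpha_k=\theta_k/\sqrt{\kappa(\tau)}$ and $\mathbf f=\sum_k\alpha_k\mathbf h_k/(\sqrt{2\tau}\lambda_k)$ satisfies (4) and gives $c_k=1$.

Define the scaling factors

$$a_\tau=\max\{1,\kappa(\tau)^{-1/2}\},\qquad b_\tau=(\tau\kappa(\tau))^{-1/2}.$$

Instead of bounding the error probability of the vote by a tail inequality, we bound its advantage over a fair coin. That bound stays positive on every channel.

*Lemma 2:* Let $\mathbf g=\nabla F(\mathbf w^{(n)})$. Under Assumptions 3 and 4, with $0/0=0$,

$$\mathbb E\big[g_iv_i^{(n)}\mid\mathbf w^{(n)}\big]\ge\frac16\cdot\frac{g_i^2}{a_\tau|g_i|+b_\tau\sigma_i/\sqrt{n_b}}.$$

*Proof:* See Appendix B.

***Theorem 1 (Convergence rate over any static uplink):*** Under Assumptions 1–4, for all integers $\tau,T,n_b\ge1$ and all $\eta>0$, Algorithm 1 satisfies

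$$\mathbb E\left[\frac1T\sum_{n=0}^{T-1}\|\nabla F(\mathbf w^{(n)})\|_1\right]\le6a_\tau\delta+\sqrt{\frac{6\,\delta\,b_\tau\sigma}{\sqrt{n_b}}},\qquad\delta=\frac{\Delta}{\eta T}+\frac{\eta L}{2}.\tag{5}$$

*Proof:* Put $B=b_\tau\sigma/\sqrt{n_b}$ and $G_n=\|\nabla F(\mathbf w^{(n)})\|_1$. Assumption 2, Lemma 2 and the Cauchy–Schwarz inequality give

$$\mathbb E\big[F(\mathbf w^{(n+1)})-F(\mathbf w^{(n)})\big]\le-\frac\eta6\,\mathbb E\frac{G_n^2}{a_\tau G_n+B}+\frac{\eta^2L}2.$$

Let $\bar G$ be the left side of (5). Summing over $n$ and using the convexity of $x^2/(a_\tau x+B)$ yields $\bar G^2\le6\delta(a_\tau\bar G+B)$, which implies (5). ∎

*Remark 1 (Comparison with [1]):* Under OFDMA, let $\Xi_k=1-2Q(\sqrt{2\lambda_k})$. For $n_b$ proportional to $N$ and $\eta=(Ln_b)^{-1/2}$, the bound of [1, Theorem 2] is $a_{\rm RIS}(\delta+2b_{\rm RIS}\sigma/\sqrt{n_b})$, with $T=N$ and

$$b_{\rm RIS}=\frac{\sqrt{K_c}}{\sum_k\Xi_k},\qquad a_{\rm RIS}=\frac1{1-\sqrt{b_{\rm RIS}^2-1/K}}.$$

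The sum runs over the $K_c$ selected devices. This is a valid bound only if $a_{\rm RIS}>0$, that is, if $b_{\rm RIS}^2<1+1/K$.

Since $\Xi_k^2\le\min\{1,4\lambda_k/\pi\}\le3\lambda_k/(1+\lambda_k)$, we have $b_{\rm RIS}^{-2}\le\sum_k\Xi_k^2\le3\kappa(1)$. Thus $b_1\le\sqrt3\,b_{\rm RIS}$, and $a_1\le\sqrt6$ whenever $a_{\rm RIS}>0$. The case $\tau=1$ of (5) therefore recovers the rate of [1] up to a constant, without restricting the links or the batch size.

To express (5) as a number of rounds, let

$$T_\epsilon=\frac{L\Delta}{\epsilon^2},\qquad\rho=\frac{n_b\epsilon^2}{\sigma^2},\qquad\Gamma(\tau)=\kappa(\tau)\min\{1,\tau\rho\},$$

and define

$$\tau^\star=\min\{\tau\in\{1,2,\dots\}:\Gamma(\tau)\ge\tfrac12\},\qquad\tau^\circ=\max\{1,1/\Gamma(1)\}.\tag{6}$$

The function $\Gamma$ is nondecreasing and tends to $K$, so $\tau^\star$ is finite.

*Corollary 1:* Under Assumptions 1–4, Algorithm 1 with $\tau=\tau^\star$ reaches $\mathbb E\|\nabla F(\hat{\mathbf w})\|_1\le\epsilon$ within $2\tau^\star\lceil1024\,T_\epsilon\rceil$ rounds. With $\tau=1$ it does so within $\lceil512\,\tau^\circ T_\epsilon\rceil$ rounds.

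*Proof:* Let $\Gamma'=\min\{1,\Gamma(\tau)\}$. Then $a_\tau\le1/\sqrt{\Gamma'}$ and $b_\tau\sigma/\sqrt{n_b}\le\epsilon/\sqrt{\Gamma'}$. Take $T=\lceil512\,T_\epsilon/\Gamma'\rceil$ and $\eta=\sqrt{2\Delta/(LT)}$, so that $\delta\le\epsilon\sqrt{\Gamma'}/16$. The right side of (5) is at most $(3/8+\sqrt{3/8})\epsilon<\epsilon$. ∎

*Remark 2:* If $\min_k\lambda_k\ge K\rho$, then (3) gives $\tau^\star\le\lceil1/(K\rho)\rceil$. For $T_\epsilon\ge1$ the number of rounds is then

$$O\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{Kn_b\epsilon^4}\Big),$$

which is the error-free order. On a fixed channel this holds for all small $\epsilon$, however close the BERs are to $1/2$.

### C. A Matching Lower Bound

The converse has two ingredients. The first is a loss that can be minimized only by learning vectors $\mathbf u_1,\dots,\mathbf u_T$ one after another. Hiding a chain along random directions is the idea of [13], [14]. Here each link requires a *constant* correlation with $\mathbf u_j$, and all links reuse the same half of the coordinates. The other half records the progress.

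*Lemma 3:* There are absolute constants $\Lambda,C_1\ge1$ and a function $\phi:\mathbb R\to[-3,3]$ with the following property. Let $\mathbf u_j,\mathbf v_j\in[-1,1]^d$ for $1\le j\le T$, and put $R=64\Lambda T$. Call a family of vectors *spread* if each member has squared norm at least $d/4$ and distinct members have inner product at most $d/R$ in absolute value. For $\mathbf w=(\mathbf z,\mathbf z')\in\mathbb R^{2d}$, let

$$A_j=\frac1d\mathbf u_j^\top\phi(\mathbf z),\qquad B_j=\frac Rd\mathbf v_j^\top\phi(\mathbf z'/R).$$

There are functions $F,F_1,\dots,F_T$ on $\mathbb R^{2d}$ such that:

(a) If $(\mathbf u_j)$ and $(\mathbf v_j)$ are both spread, then $\nabla F$ is $(C_1/d)$-Lipschitz, $F(\mathbf 0)-\inf F\le C_1T$, and $\|\nabla F(\mathbf w)\|_1\ge1/32$ whenever $|B_T|<1$.

(b) $\nabla F(\mathbf w)=\nabla F_j(\mathbf w)$ whenever $A_j<1/16$ and $|B_l|<1/2$ for all $l\ge j$.

(c) $\nabla F_j(\mathbf w)=\mathbf c_j(\mathbf w)+\mathbf M_j(\mathbf w)\mathbf u_j$, where $\mathbf c_j$ and $\mathbf M_j$ depend only on $\mathbf w$ and $(\mathbf u_l,\mathbf v_l)_{l<j}$. If $(\mathbf v_l)_{l<j}$ is spread, then $\|\mathbf M_j(\mathbf w)\|\le C_1/d$.

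*Proof:* See Appendix C.

The second ingredient bounds what can be learned about one vector. Fix $\beta=10^{-5}$ and consider the following experiment.

- A vector $\mathbf U$ is uniform on $[-1,1]^d$. Each of $K'$ senders observes $\mathbf X_k=\mu\mathbf U+\mathbf W_k$, where the $\mathbf W_k\sim\mathcal N(\mathbf 0,\mathbf I)$ are independent.
- Sender $k$ has a budget $E_k\in[0,\infty]$. If $E_k>\beta$, the sender is *strong*, and $\mathbf X_k$ is made public at the start.
- The other senders are *weak*. They take finitely many turns, in a fixed order, on the channel $y=x+n$ with $n\sim\mathcal{CN}(0,1)$. All outputs are public. Each input is a function of the sender's observation and the public record so far. Sender $k$ spends total energy at most $3dE_k$.

Let $Y$ be the final public record and $\bar\kappa=\sum_kE_k/(1+E_k)$, where an infinite budget contributes $1$. Call $\boldsymbol\xi\in[-3,3]^d$ a *hit* if $\mathbf U^\top\boldsymbol\xi\ge d/16$.

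*Lemma 4:* Suppose $\bar\kappa\min\{1,\mu^2\}\le\beta^2/20$ and $d\ge C'\log(2K'm)$, where $C'$ is a sufficiently large absolute constant.

(a) A list of $m$ vectors computed from $Y$ contains a hit with probability at most $1/4$.

(b) If also $\mu^2\le\beta$, the same holds for the union of $K'$ lists of $m$ vectors, where list $k$ is computed from $(Y,\mathbf X_k)$.

*Proof:* See Appendix D.

***Theorem 2 (Lower bound for arbitrary codes):*** There is an absolute constant $C$ such that the following holds for all $K$, $n_b$ and $\mathbf h_1,\dots,\mathbf h_K$ whenever $T_\epsilon\ge C$. Consider one of three cases:

1. the scheme is memoryless, and $\bar\tau=\tau^\circ$;
2. the scheme is BS-driven, and $\bar\tau=\tau^\star$;
3. the scheme is local, $\rho\le1/C$, and $\bar\tau=\min\{\tau^\star,1/\rho\}$.

Suppose that

$$q\ge C\,T_\epsilon^2\log(2Kn_b\bar\tau T_\epsilon)\tag{7}$$

and that the scheme uses $N\le\bar\tau T_\epsilon/C$ rounds. Then there is an instance satisfying Assumptions 1–4, with additive gradient noise $\mathcal N(\mathbf 0,(\sigma/q)^2\mathbf I)$, on which $\mathbb E\|\nabla F(\hat{\mathbf w})\|_1\ge2\epsilon$.

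*Proof:* See Appendix E.

*Remark 3:* Let $N^\star$ be the least number of rounds with which some scheme in a class reaches accuracy $\epsilon$ on all instances satisfying Assumptions 1–4. If $T_\epsilon\ge C$ and (7) holds, then Corollary 1 and Theorem 2 give

$$N^\star_{\text{BS-driven}}\asymp\frac{L\Delta}{\epsilon^2}\,\tau^\star,\qquad N^\star_{\text{memoryless}}\asymp\frac{L\Delta}{\epsilon^2}\,\tau^\circ.\tag{8}$$

The constants do not depend on the channel or on the numbers of devices and antennas.

*Remark 4:* Case 3 shows that Algorithm 1 is also order-optimal among local schemes when $\rho\le1/C$ and $\tau^\star=O(1/\rho)$. By Remark 2, this covers all small $\epsilon$ on a fixed channel. The cap $1/\rho$ reflects that one device running SignSGD alone reaches accuracy $\epsilon$ in $O(T_\epsilon/\rho)$ rounds, after which it only has to upload its model. We do not determine the complexity of local schemes when $\tau^\star\gg1/\rho$ or $\rho>1/C$.

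### D. Problem Formulation

In the regime of (8), the sub-band assignment, the powers and the RIS phases affect the optimal order for BS-driven schemes only through $\tau^\star$. This leads to the problem

$$(\mathcal P_\tau)\qquad\max_{\{m_k\},\,\boldsymbol\Theta,\,\boldsymbol p}\ \kappa(\tau)\quad\text{s.t.}\quad|[\boldsymbol\Theta]_{(l,l)}|=1,\quad p_k\ge0,\quad\sum_kp_k\le P,$$

where $P$ is the power budget, $\boldsymbol\Theta$ is diagonal, and the $m_k$ are distinct under OFDMA. Take the least $\tau$ at which the optimal value times $\min\{1,\tau\rho\}$ reaches $1/2$. A maximizer for this $\tau$ minimizes $\tau^\star$, so it is order-optimal among static configurations.

## IV. Communication-Learning Co-Design

Under OFDMA, two of the three blocks of $(\mathcal P_\tau)$ can be solved exactly. Write $\lambda_k=p_k\Upsilon_{k,m_k}$, where $\Upsilon_{k,m}>0$ is the SNR per unit power of device $k$ on sub-band $m$.

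*Proposition 1:* Fix $\boldsymbol\Theta$ and assume OFDMA. For given powers, an optimal assignment is a maximum-weight bipartite matching with weights $\tau p_k\Upsilon_{k,m}/(1+\tau p_k\Upsilon_{k,m})$. For a given assignment, the optimal powers are

$$p_k=\frac1{\tau\Upsilon_{k,m_k}}\left(\sqrt{\tau\Upsilon_{k,m_k}/\vartheta}-1\right)_+,$$

where $\vartheta>0$ is determined by $\sum_kp_k=P$.

*Proof:* By (3), $\kappa(\tau)$ is the sum of the weights of the assigned pairs. It is increasing and concave in $\boldsymbol p$. The optimality conditions are $\tau\Upsilon_{k,m_k}/(1+\tau p_k\Upsilon_{k,m_k})^2\le\vartheta$, with equality when $p_k>0$. ∎

This form of water-filling is familiar from distributed estimation [19]. It selects the devices automatically, so the $\ell_0$ relaxation of [1] is not needed. The optimization over $\boldsymbol\Theta$ remains nonconvex, and we do not claim to solve it.

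## V. Evaluation for Equal Links

*Corollary 2:* Let $\lambda_k=\lambda$ for all $k$. Put $\lambda_e=\lambda$ under OFDMA, and $\lambda_e=K\lambda$ if all $\mathbf h_k$ coincide. Under the conditions of (8),

$$N^\star_{\text{BS-driven}}\asymp L\Delta\left[\frac1{\epsilon^2}\Big(1+\frac1{K\lambda_e}\Big)+\frac{\sigma}{\epsilon^3\sqrt{Kn_b\lambda_e}}+\frac{\sigma^2}{\epsilon^4Kn_b}\right].\tag{9}$$

*Proof:* Here $\kappa(\tau)=K\tau\lambda_e/(1+\tau\lambda_e)$, so $\Gamma(\tau)\ge1/2$ is equivalent to

$$\frac1K+\frac1{K\tau\lambda_e}\le2\quad\text{and}\quad\frac1{K\tau\rho}+\frac1{K\tau^2\lambda_e\rho}\le2.$$

These hold if all four terms are at most $1$, and only if all are at most $2$. Hence $\tau^\star\asymp1+(K\lambda_e)^{-1}+(K\lambda_e\rho)^{-1/2}+(K\rho)^{-1}$. ∎

The middle term of (9) dominates when $\lambda_e/K\ll\rho\ll\min\{K\lambda_e,1/(K\lambda_e)\}$. Within this range, an RIS power gain $G$ shortens training by a factor of order $\sqrt G$. Once $\lambda_e\ge K\rho$, further gain changes only the constant.

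If $K\rho\le\lambda_e\le1$, then $\tau^\star\asymp1/(K\rho)$, while $\tau^\circ\asymp1/(K\lambda_e\rho)$. Every memoryless scheme is then slower than Algorithm 1 by a factor of order $1/\lambda_e$ in the worst case. No change of decoder or learning rate in the protocol of [1] can close this gap.

## VI. Conclusion

Under Assumptions 1–4, we determined the round complexity of high-dimensional BS-driven FEEL over every static multi-antenna Gaussian uplink, up to an absolute constant. Repeated one-bit votes attain it, and the channel enters only through $\kappa(\tau)$. The converse is a worst-case statement under the dimension condition (7). Low-dimensional models, device-dependent losses, and channels or RIS configurations that vary during training are not covered.

## Appendix A: Proof of Lemma 1

We apply Gaussian randomization [17] to the dual of (2). The program is convex, has a compact feasible set, and is strictly feasible. Let $\boldsymbol\nu$ be optimal and $\theta_k=\tau/(\tau+\nu_k)$, so that $\kappa:=\kappa(\tau)=\sum_k\theta_k$.

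The Karush–Kuhn–Tucker conditions give $\mathbf Q\succeq0$ with $\tau\mathbf h_k^H\mathbf Q\mathbf h_k\ge\theta_k^2$, with equality if $\nu_k>0$, and

$$\mathrm{tr}\,\mathbf Q=\sum_k\nu_k\mathbf h_k^H\mathbf Q\mathbf h_k=\sum_k\theta_k(1-\theta_k).$$

Draw $\mathbf f\sim\mathcal{CN}(\mathbf 0,\mathbf Q)$ and set $\alpha_k=\min\{\theta_k,\sqrt{2\tau}|\mathbf f^H\mathbf h_k|\}$. For $0\le s<1$ we have $\mathbb P(\alpha_k>s\theta_k)\ge e^{-s^2/2}\ge1-s^2/2$, so $\mathbb E\alpha_k\ge\frac56\theta_k$. Therefore

$$\mathbb E\Big(\sum_k\alpha_k\Big)^2\ge\tfrac{25}{36}\kappa^2,\qquad\mathbb E\Big[\|\mathbf f\|^2+\sum_k\alpha_k^2\Big]\le\kappa.$$

Some realization thus satisfies $(\sum_k\alpha_k)^2>\frac23\kappa\,(\|\mathbf f\|^2+\sum_k\alpha_k^2)$. Dividing $\mathbf f$ and all $\alpha_k$ by $(\|\mathbf f\|^2+\sum_k\alpha_k^2)^{1/2}$ gives (4). ∎

## Appendix B: Proof of Lemma 2

By symmetry, assume $g_i>0$. We use two classical facts [20]. First, sums of independent symmetric unimodal variables are symmetric unimodal. Second, by Gauss's inequality, a centered such variable $X$ with variance at most $s^2$ satisfies $\mathbb P(|X|\le x)\ge\min\{x/(\sqrt3s),2/3\}$ for $x>0$.

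As in [2], it follows that the independent signs $\tilde g_{k,i}$ have means at least

$$m_0=\tfrac1{\sqrt3}\min\{1,\sqrt{\tau n_b}\,g_i/\sigma_i\}.$$

The argument of the sign in step 3 is $\sum_k\alpha_k\tilde g_{k,i}$ plus an independent standard normal variable. With $\varphi(x)=\mathrm{erf}(x/\sqrt2)$, we obtain $\mathbb Ev_i^{(n)}=\mathbb E\varphi(\sum_k\alpha_k\tilde g_{k,i})$. This is nondecreasing in the mean of each sign. It is thus at least $\Pi(m_0)$, where $\Pi(m)$ denotes its value when all means equal $m$. Note that $\Pi(0)=0$.

Let $A=\sum_k\alpha_k$ and $Z_k=\sum_{l\ne k}\alpha_l\tilde g_{l,i}$, and let $\xi$ be independent and uniform on $[-1,1]$. Then

$$\Pi'(m)=\sum_k\tfrac12\mathbb E[\varphi(Z_k+\alpha_k)-\varphi(Z_k-\alpha_k)]=\sum_k\alpha_k\,\mathbb E\varphi'(Z_k+\alpha_k\xi).$$

We have $\mathbb E(Z_k+\alpha_k\xi)^2\le1+m^2A^2$. Also, $\varphi'(x)=\sqrt{2/\pi}\,e^{-x^2/2}$ is convex and decreasing as a function of $x^2$. Jensen's inequality gives $\Pi'(m)\ge e^{-1/2}A\varphi'(mA)$. Integrating, and using the concavity of $\varphi$ on $[0,\infty)$,

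$$\Pi(m_0)\ge e^{-1/2}\varphi(m_0A)\ge e^{-1/2}\varphi(1)\min\{1,m_0A\}\ge\tfrac25\min\{1,m_0A\}.$$

Since $A^2\ge\frac23\kappa(\tau)$ and $\frac25\cdot\frac{\sqrt2}3>\frac16$,

$$\mathbb Ev_i^{(n)}\ge\frac16\min\Big\{\frac1{a_\tau},\frac{\sqrt{n_b}\,g_i}{b_\tau\sigma_i}\Big\}\ge\frac16\cdot\frac{g_i}{a_\tau g_i+b_\tau\sigma_i/\sqrt{n_b}}.\qquad∎$$

## Appendix C: Proof of Lemma 3

**Construction.** Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\phi(x)=\int_0^x\psi(3-|s|)\,ds,\qquad r(x)=\tfrac12(|x|-1)_+^2,$$

$$\chi(x)=\psi(2|x|-1)\,\psi(3-x),\qquad\omega(x)=\int_x^\infty\chi(s)\,ds.$$

Then $\phi(x)=x$ on $[-2,2]$, $|\phi|\le3$, $0\le\phi'\le1$, and $\phi'=0$ outside $(-3,3)$. The function $\chi$ equals $1$ on $(-\infty,-1]\cup[1,2]$ and $0$ on $[-\frac12,\frac12]\cup[3,\infty)$.

For $\mathbf A\in[-3,3]^T$ and $\mathbf B\in\mathbb R^T$, put $s_0=1$, $s_{T+1}=0$, and, for $1\le j\le T$,

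$$s_j=\psi(B_j-1),\qquad\gamma_j=s_{j-1}-s_j,\qquad\pi_j=\frac{2\gamma_j^2}{1+\|\boldsymbol\gamma\|^2},$$

$$e_j=A_j+\psi(16A_j-1)\big(3+\phi(B_j)\big),\qquad V=\sum_j\pi_je_j+\sum_js_{j+1}\phi(B_j).$$

The weights $\pi_j$ select the current link of the chain. They satisfy $\sum_j\pi_j\le2$, and $|e_j|\le9$.

The first sum in $V$ is a composition of three maps. Each has first and second derivatives along unit directions that are bounded in norm independently of $T$:

- In $(\mathbf A,\mathbf B)\mapsto(\boldsymbol\gamma,\mathbf e)$, each output depends on at most two inputs with bounded derivatives, and each input affects at most three outputs.
- For $\boldsymbol\gamma\mapsto\hat{\boldsymbol\gamma}=\boldsymbol\gamma/\sqrt{1+\|\boldsymbol\gamma\|^2}$, direct differentiation gives the bounds $2$ and $6$.
- On $\{\|\hat{\boldsymbol\gamma}\|\le1,\ \|\mathbf e\|_\infty\le9\}$, the function $2\sum_j\hat\gamma_j^2e_j$ has bounded gradient, and its Hessian is block diagonal with bounded $2\times2$ blocks.

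The second sum has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Hence the partial derivatives of $V$, the norm $\|\nabla^2V\|$ and the norms $\|\nabla_{\mathbf B}\pi_j\|$ are bounded by absolute constants. Since $\partial_{A_j}V=\pi_j\,\partial_{A_j}e_j$, we can fix an absolute $\Lambda\ge1$ with

$$|\partial_{B_j}V|\le\Lambda-1,\qquad\sum_j|\partial_{A_j}V|\le\Lambda.$$

Set $\Psi=\Lambda\sum_j\omega(B_j)-V$ and

$$F(\mathbf z,\mathbf z')=\Psi(\mathbf A,\mathbf B)+\frac1d\sum_{i=1}^d\big[2\Lambda\,r(z_i)+R^2r(z_i'/R)\big].$$

Let $G_i=\sum_ju_{j,i}\,\partial_{A_j}\Psi$ and $G_i'=\sum_jv_{j,i}\,\partial_{B_j}\Psi$. Then $|G_i|\le\Lambda$, $|\partial_{B_j}\Psi|\le2\Lambda$ and $|G_i'|\le R/2$. Moreover,

$$d\,\partial_{z_i}F=G_i\phi'(z_i)+2\Lambda r'(z_i),\qquad d\,\partial_{z_i'}F=G_i'\phi'(z_i'/R)+R\,r'(z_i'/R).\tag{10}$$

**Smoothness and gap in (a).** The Gram matrix of a spread family has norm at most $d+Td/R\le2d$. So the Jacobian $\mathbf J$ of $\mathbf w\mapsto(\mathbf A,\mathbf B)$ satisfies $\|\mathbf J\|^2\le2/d$.

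The Hessian of $\Psi$ as a function of $\mathbf w$ is $\mathbf J^\top\nabla^2\Psi\,\mathbf J$ plus a diagonal matrix with entries $G_i\phi''(z_i)/d$ and $G_i'\phi''(z_i'/R)/(Rd)$. Its norm is $O(1/d)$. The remaining part of $F$ has a $(2\Lambda/d)$-Lipschitz gradient. Finally, $F(\mathbf 0)=\Lambda T\omega(0)\le3\Lambda T$ and $F\ge-18-3T$.

**Gradient bound in (a).** For $|G|\le g$, $|\xi|\le1$ and $x\in\mathbb R$, we claim that

$$G\,(\phi(x)-\xi)\le4|D|,\qquad\text{where }D=G\phi'(x)+2g\,r'(x).\tag{11}$$

If $|x|\le2$, then $r'(x)(x-\xi)\ge0$, so $G(x-\xi)\le D(x-\xi)\le3|D|$. If $|x|>2$, then $|D|\ge g$, while the left side of (11) is at most $4g$. This proves (11).

*Case 1: $|\partial_{B_j}\Psi|\ge1$ for some $j$.* We have $\partial_{B_l}\Psi=0$ for $B_l\ge3$ and $\partial_{B_l}\Psi=-\Lambda$ for $B_l\le-3$. Hence $B_l\,\partial_{B_l}\Psi\ge-6\Lambda$ for every $l$.

Let $\varsigma$ be the sign of $\partial_{B_j}\Psi$. Apply (11) to the second formula in (10) with $\xi=-\varsigma v_{j,i}$, and average over $i$:

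$$4\|\nabla_{\mathbf z'}F\|_1\ge\frac1R\sum_lB_l\,\partial_{B_l}\Psi+\varsigma\sum_l\frac{\mathbf v_l^\top\mathbf v_j}{d}\,\partial_{B_l}\Psi\ge-\frac{6\Lambda T}R+\frac14-\frac{2\Lambda T}R=\frac18.$$

*Case 2: $|\partial_{B_j}\Psi|<1$ for all $j$.* Where $\chi(B_j)=1$ we have $\partial_{B_j}\Psi\le-1$. So every $B_j$ lies in $(-1,1)\cup(2,\infty)$. If $|B_j|<1$, then $s_j$ is locally constant and

$$1>-\partial_{B_j}\Psi=\Lambda\chi(B_j)+\pi_j\psi(16A_j-1)+s_{j+1}.\tag{12}$$

Thus $s_{j+1}<1$, which forces $|B_{j+1}|<1$ when $j<T$.

Since $|B_T|<1$, there is a first index $j$ with $|B_j|<1$. Then $s_l=1$ for $l<j$ and $s_l=0$ for $l\ge j$. So $\pi_j=1$ and all other $\pi_l$ vanish. By (12), $A_j<1/8$. Also $\partial_{A_j}\Psi\le-1$, and $\partial_{A_l}\Psi=0$ for $l\ne j$. Apply (11) to the first formula in (10) with $\xi=u_{j,i}$:

$$4\|\nabla_{\mathbf z}F\|_1\ge|\partial_{A_j}\Psi|\Big(\frac{\|\mathbf u_j\|^2}d-A_j\Big)\ge\frac18.$$

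In both cases $\|\nabla F\|_1\ge1/32$.

**Parts (b) and (c).** Define $F_j$ by the formula for $F$, with $B_l$ replaced by $0$ for all $l\ge j$ and with $e_j$ replaced by $A_j$.

On the open set described in (b), we have $s_l=0$ and $\omega(B_l)=\omega(0)$ for $l\ge j$. We also have $\pi_l=0$ for $l>j$, and $e_j=A_j$. So $F=F_j$ there, which proves (b).

In $F_j$, the weights $\pi_l$ with $l>j$ vanish identically, and $\pi_j$ depends only on $B_1,\dots,B_{j-1}$. The function $F_j+\pi_jA_j$ involves only $(\mathbf u_l,\mathbf v_l)_{l<j}$. This gives the form in (c), with

$$\mathbf M_j(\mathbf w)\mathbf u=-\frac1d\Big[\pi_j\big(\mathrm{diag}(\phi'(\mathbf z))\mathbf u,\ \mathbf 0\big)+\big(\mathbf u^\top\phi(\mathbf z)\big)\nabla_{\mathbf w}\pi_j\Big].$$

If $(\mathbf v_l)_{l<j}$ is spread, then $\|\nabla_{\mathbf w}\pi_j\|=O(d^{-1/2})$. Since $\|\phi(\mathbf z)\|\le3\sqrt d$, we get $\|\mathbf M_j\|=O(1/d)$. ∎

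## Appendix D: Proof of Lemma 4

Step 1 follows the Fisher information method of [12]. Step 2 passes to mutual information through a logarithmic Sobolev inequality, in the spirit of [18].

For a weak sender with inputs $x_s$ and outputs $y_s$, let

$$\mathcal L_k(\mathbf X_k,Y)=\exp\sum_s\big(2\,\mathrm{Re}(\bar x_sy_s)-|x_s|^2\big).$$

Let $\ell_k(\mathbf u,Y)$ be its average over $\mathbf X_k\sim\mathcal N(\mu\mathbf u,\mathbf I)$, with $Y$ held fixed. The density $p(Y|\mathbf u)$ is the product of the Gaussian densities of the strong observations, the pure-noise density of the outputs, and the factors $\ell_k$. It is smooth and positive in $\mathbf u$.

Given $(\mathbf u,Y)$, a weak $\mathbf X_k$ has density $\mathcal L_k/\ell_k$ relative to $\mathcal N(\mu\mathbf u,\mathbf I)$. Under the true law, for each $\mathbf u$,

$$\mathbb E\log\mathcal L_k\le3dE_k,\qquad\mathbb E\mathcal L_k\le e^{6dE_k},\qquad\mathbb E\,\ell_k^{-1}=1.\tag{13}$$

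The first bound follows by substituting $y_s=x_s+n_s$. The second also uses that $\exp\sum_s(2\,\mathrm{Re}(\bar x_sn_s)-|x_s|^2)$ is a martingale of mean one. The third holds because $p(Y|\mathbf u)/\ell_k$ is the density of $Y$ when sender $k$ is silent.

**Step 1: Fisher information.** Fix $\mathbf u$. Differentiation gives

$$\nabla_{\mathbf u}\log p(Y|\mathbf u)=\mu\sum_k\mathbf m_k,\qquad\mathbf m_k=\mathbb E[\mathbf W_k\mid\mathbf u,Y].$$

Reveal the entries of $Y$ in order. Given any prefix, the conditional law of the observations factorizes over the senders, and an entry from sender $k$ changes only factor $k$. The conditional means of the $\mathbf W_k$ are therefore martingales that start at zero and never move at the same step. Consequently $\mathbb E\,\mathbf m_k^\top\mathbf m_l=0$ for $k\ne l$.

For a strong sender, $\mathbb E\|\mathbf m_k\|^2=d$. For a weak sender, we use that a law with mean $\mathbf m$ has relative entropy at least $\|\mathbf m\|^2/2$ with respect to $\mathcal N(\mathbf 0,\mathbf I)$. With (13) and Jensen's inequality, this gives

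$$\mathbb E\|\mathbf m_k\|^2\le2\,\mathbb E\log(\mathcal L_k/\ell_k)\le6dE_k.$$

In both cases $\mathbb E\|\mathbf m_k\|^2\le\frac{2d}\beta\cdot\frac{E_k}{1+E_k}$. Hence

$$\mathbb E\|\nabla_{\mathbf u}\log p(Y|\mathbf u)\|^2\le2d\mu^2\bar\kappa/\beta.$$

**Step 2: Mutual information.** Gross's inequality [21] states that, under the standard Gaussian law and for smooth positive $h$,

$$\mathbb E[h\log h]-\mathbb Eh\,\log\mathbb Eh\le\tfrac12\mathbb E\big[\|\nabla h\|^2/h\big].$$

It also holds for the uniform law on $[-1,1]^d$, which is the image of the Gaussian law under the 1-Lipschitz map $\mathrm{erf}(\cdot/\sqrt2)$. Apply it to $h=p(Y|\cdot)$ and integrate over $Y$ to get $I(\mathbf U;Y)\le d\mu^2\bar\kappa/\beta$. If $\mu^2\le1$, this is at most $\beta d/20$.

If $\mu^2>1$, then $\bar\kappa\le\beta^2/20$, so no sender is strong. Comparing with the pure-noise law gives

$$I(\mathbf U;Y)\le\sum_k\mathbb E\log\ell_k\le\sum_k\mathbb E\log\mathcal L_k\le6d\bar\kappa\le\beta d/20.$$

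**Step 3: Hits.** Let $\imath=\log(p(Y|\mathbf U)/p(Y))$. Since $\mathbb Ee^{-\imath}=1$, we have $\mathbb E(\imath)_+\le I(\mathbf U;Y)+1$. So $\mathbb P(\imath>\beta d)\le1/10$ for large $d$.

By Hoeffding's inequality, a vector independent of $\mathbf U$ is a hit with probability at most $e^{-d/4608}\le e^{-20\beta d}$. Changing measure on $\{\imath\le\beta d\}$ bounds the probability in (a) by $1/10+me^{-19\beta d}\le1/4$.

For (b), the lists of strong senders are functions of $Y$ and are handled in the same way. For a weak sender, the density of $(\mathbf U,Y,\mathbf X_k)$ relative to $P_{\mathbf U}\otimes P_Y\otimes\mathcal N(\mathbf 0,\mathbf I)$ is

$$e^{\imath}\cdot e^{\mu\mathbf U^\top\mathbf X_k-\mu^2\|\mathbf U\|^2/2}\cdot\mathcal L_k\cdot\ell_k^{-1}.$$

Under the true law, the last three factors have means at most $e^{\beta d}$, $e^{6\beta d}$ and $1$. By Markov's inequality, their product is at most $e^{10\beta d}$ outside an event of probability $3e^{-\beta d}$. Under the product law, the list is independent of $\mathbf U$. The probability in (b) is therefore at most

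$$\tfrac1{10}+3K'e^{-\beta d}+K'm\,e^{-9\beta d}\le\tfrac14.\qquad∎$$

## Appendix E: Proof of Theorem 2

**Step 1: Instance.** Let $d=\lfloor q/2\rfloor$, so that $q\le3d$. If $q$ is odd, the loss ignores the last coordinate. Put

$$\epsilon'=256\epsilon,\qquad L'=\frac L{3C_1},\qquad T=\Big\lfloor\frac{L'\Delta}{C_1\epsilon'^2}\Big\rfloor.$$

For large $C$ we have $T\ge1$ and $T\asymp T_\epsilon$. Draw all $\mathbf u_j,\mathbf v_j$ independently and uniformly from $[-1,1]^d$. With $F$ from Lemma 3, use the loss

$$\tilde F(\mathbf w)=\frac{\epsilon'^2}{L'}F(L'\mathbf w/\epsilon').$$

Rescale $F_j$ to $\tilde F_j$ in the same way, and evaluate $A_j$ and $B_j$ at the rescaled point.

Let $\mathcal G$ be the event that both families are spread. Hoeffding's inequality and (7) give

$$\mathbb P(\mathcal G^c)\le2Te^{-d/72}+2T^2e^{-d/(2R^2)}\le\tfrac18.$$

On $\mathcal G$, Assumptions 1–4 hold with $L_i=L/q$ and $\sigma_i=\sigma/q$. Moreover, $\|\nabla\tilde F\|_1\ge8\epsilon$ wherever $|B_T|<1$.

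**Step 2: Stage length.** Let $\mu_0=3C_1\epsilon'/\sigma$, so that $n_b\mu_0^2=C_2\rho$ with $C_2=(768C_1)^2$. Put

$$c_0=\frac{\beta^2}{40C_2},\qquad t=\lfloor c_0(\bar\tau-1)\rfloor.$$

Then $c_0\bar\tau/2\le t+1\le\bar\tau$. For large $C$ we therefore have $N<T(t+1)/2$, and $\rho\le c_0$ in case 3.

If $t\ge1$, then

$$t\,\Gamma(1)\le c_0\ \text{ in case 1},\qquad\Gamma(t)\le c_0\ \text{ in cases 2 and 3}.\tag{14}$$

The first claim is immediate from (6). For the second, let $\tau_0=\tau^\star-1$, so that $t\le c_0\tau_0$ and $\Gamma(\tau_0)<1/2$. If $\tau_0\rho\le1$, then $\Gamma(t)\le c_0\Gamma(\tau_0)$. Otherwise $\kappa(\tau_0)<1/2$, so the minimizer in (2) for $\tau_0$ has all $\nu_k>\tau_0$. In that case $\Gamma(t)\le\sum_kt/\nu_k\le2c_0\kappa(\tau_0)\le c_0$.

**Step 3: An auxiliary run.** Extend the scheme beyond round $N$ by letting all devices query $\hat{\mathbf w}$ and stay silent. Order the queries by round, then by device, then by sample.

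The auxiliary run keeps an index $j$, initially $1$. Before a query is answered, $j$ is increased as long as $j\le T$ and the query has $A_j\ge1/16$. If $j=T+1$, the run stops. Otherwise the answer is $\nabla\tilde F_j$ plus the Gaussian noise.

Let $n_j$ be the round in which the index becomes $j$, with $n_1=1$. Call stage $j$ *short* if $n_j\le N+1$ and $n_{j+1}\le n_j+t$. We claim that

$$\mathbb P(\mathcal G\text{ holds and stage }j\text{ is short})\le\tfrac14.\tag{15}$$

**Step 4: Proof of (15).** Condition on $(\mathbf u_l,\mathbf v_l)_{l<j}$, on all random seeds, and on all noise drawn before the index became $j$. We may assume that $n_j\le N+1$ and that $(\mathbf v_l)_{l<j}$ is spread. The run has not yet used $\mathbf u_j$, so $\mathbf U=\mathbf u_j$ is still uniform, and all later noise is fresh.

Consider the continuation that answers with $\tilde F_j$ through round $n_j+t$, whatever the values of $A_j$. Counting the pending query, it contains at most $m=(t+1)Kn_b$ queries, with $t$ uplink phases between them. If stage $j$ is short, then $\phi(\mathbf z)$ is a hit for one of these queries. We realize this continuation as an experiment of Lemma 4, first in cases 2 and 3.

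*Gradients.* Let $m'=(t+1)n_b$ and $\mu=\mu_0\sqrt{m'}$. Device $k$ stacks $\mathbf X_k$ with $m'-1$ independent standard Gaussian vectors. It then applies an $m'\times m'$ orthogonal matrix whose first column has all entries $1/\sqrt{m'}$. This yields $m'$ vectors $\mathbf X'$ that, given $\mathbf U$, are independent with law $\mathcal N(\mu_0\mathbf U,\mathbf I)$.

By Lemma 3(c), $\nabla\tilde F_j(\mathbf w)=\mathbf c+\mathbf M\mathbf U$, where $\mathbf c$ and $\mathbf M$ are known functions of $\mathbf w$ and $\|\mathbf M\|\le C_1\epsilon'/d\le\mu_0\sigma/q$. Using a new $\mathbf X'$ and a new standard Gaussian vector $\mathbf Z$ for each query, the device forms

$$\mathbf c+\mathbf M\mathbf X'/\mu_0+\big((\sigma/q)^2\mathbf I-\mathbf M\mathbf M^\top/\mu_0^2\big)^{1/2}\mathbf Z.$$

This has exactly the law of the required answer.

*Uplink.* We split the receiver noise among the devices, extending the equal split used for a scalar channel in [10]. If $t=0$, there is no uplink phase and we set $E_k=0$. Otherwise let $\boldsymbol\nu$ attain $\kappa(t)$ and set $E_k=t/\nu_k$, so that $\bar\kappa=\kappa(t)$.

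In each slot, the weak devices send $x_k/\sqrt{\nu_k}$ in turn, with outputs $y_k$. Each spends total energy at most $qt/\nu_k\le3dE_k$. The inputs of the strong devices are functions of the public record. The BS forms

$$\sum_{k\text{ weak}}\mathbf h_k\sqrt{\nu_k}\,y_k+\sum_{k\text{ strong}}\mathbf h_kx_k+\mathbf n',\qquad\mathbf n'\sim\mathcal{CN}\Big(\mathbf 0,\ \mathbf I-\sum_{k\text{ weak}}\nu_k\mathbf h_k\mathbf h_k^H\Big).$$

The covariance is positive semidefinite by (2), and the result has the law (1).

Condition also on the auxiliary Gaussian vectors introduced in these two simulations. The feedback is then a function of the public record, as Lemma 4 requires. For $t\ge1$ we have $\mu^2=C_2(t+1)\rho\le2C_2t\rho$, so (14) gives

$$\bar\kappa\min\{1,\mu^2\}\le2C_2\Gamma(t)\le\beta^2/20.$$

For $t=0$, we have $\bar\kappa=0$.

In case 2 all queries are functions of $Y$, so Lemma 4(a) proves (15). In case 3 the queries of device $k$ are functions of $(Y,\mathbf X_k)$, and $\mu^2=C_2(t\rho+\rho)\le2C_2c_0\le\beta$. So Lemma 4(b) applies.

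In case 1, treat each pair of a device and a round as a separate sender with $m'=n_b$. This is possible because the encoders are memoryless. Let $\boldsymbol\nu$ attain $\kappa(1)$. Give the senders of the first $t$ rounds the budgets $1/\nu_k$, and those of the last round the budget $0$. The same simulation then has $\bar\kappa=t\kappa(1)$ and $\mu^2=C_2\rho$. By (14), $\bar\kappa\min\{1,\mu^2\}\le C_2t\,\Gamma(1)\le\beta^2/20$, and Lemma 4(a) applies.

In all three cases, (7) supplies the dimension condition of Lemma 4.

**Step 5: Conclusion.** If $n_{T+1}\le N+1$, then at most $N/(t+1)<T/2$ stages fail to be short. By (15) and Markov's inequality,

$$\mathbb P(\mathcal G,\ n_{T+1}\le N+1)\le\tfrac12.$$

While the index is at most $l$, the auxiliary run does not use $\mathbf v_l$. By Hoeffding's inequality, a query answered during that time has $|B_l|\ge1/2$ with probability at most $2e^{-d/(72R^2)}$. A union bound over $l$ and over the queries of the first $N+1$ rounds gives total probability at most

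$$2T(N+1)Kn_b\,e^{-d/(72R^2)}\le\tfrac18,$$

by (7). Outside this event, Lemma 3(b) shows that every answer in these rounds equals the true answer with the same noise. By induction on the queries, the auxiliary and true runs then coincide as long as the auxiliary run continues.

Hence, with probability at least $1-\frac18-\frac12-\frac18=\frac14$, the event $\mathcal G$ holds and the true output satisfies $|B_T|<1/2$. In that case $\|\nabla\tilde F(\hat{\mathbf w})\|_1\ge8\epsilon$. By averaging, some fixed choice of vectors in $\mathcal G$ gives this inequality with probability at least $1/4$. For that instance, $\mathbb E\|\nabla\tilde F(\hat{\mathbf w})\|_1\ge2\epsilon$. ∎

## References

[1] H. Li, R. Wang, W. Zhang, and J. Wu, "One bit aggregation for federated edge learning with reconfigurable intelligent surface: Analysis and optimization," *IEEE Trans. Wireless Commun.*, 2023, doi: 10.1109/TWC.2022.3198881.

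[2] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," in *Proc. ICML*, 2018.

[3] J. Bernstein, J. Zhao, K. Azizzadenesheli, and A. Anandkumar, "signSGD with majority vote is communication efficient and fault tolerant," in *Proc. ICLR*, 2019.

[4] M. Safaryan and P. Richtárik, "Stochastic sign descent methods: New algorithms and better theory," in *Proc. ICML*, 2021.

[5] C. Park, H. V. Poor, and N. Lee, "SignSGD with federated voting," 2024, arXiv:2403.16372.

[6] H. Tao, D. Yu, and L. Zhang, "When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds," 2026, arXiv:2605.06615.

[7] G. Zhu, Y. Du, D. Gündüz, and K. Huang, "One-bit over-the-air aggregation for communication-efficient federated edge learning: Design and convergence analysis," *IEEE Trans. Wireless Commun.*, vol. 20, no. 3, 2021.

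[8] H. Hellström, V. Fodor, and C. Fischione, "Over-the-air federated learning with retransmissions (extended version)," 2021, arXiv:2111.10267.

[9] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" 2021, arXiv:2109.05222.

[10] S. K. Jha, "Fundamental limits of distributed optimization over multiple access channel," 2023, arXiv:2310.03371.

[11] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," 2021, arXiv:2103.04014.

[12] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," 2021, arXiv:2102.05802.

[13] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[14] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

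[15] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," 2022, arXiv:2206.03665.

[16] Q. Zhou, "Near-optimal complexity of finding approximate local minima of nonconvex finite sums," 2026, arXiv:2611.05807.

[17] Z.-Q. Luo, W.-K. Ma, A. M.-C. So, Y. Ye, and S. Zhang, "Semidefinite relaxation of quadratic optimization problems," *IEEE Signal Process. Mag.*, vol. 27, no. 3, 2010.

[18] E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, "A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors," in *Proc. IEEE ISIT*, 2019.

[19] S. Cui, J.-J. Xiao, A. J. Goldsmith, Z.-Q. Luo, and H. V. Poor, "Estimation diversity and energy efficiency in distributed sensing," *IEEE Trans. Signal Process.*, vol. 55, no. 9, 2007.

[20] S. Dharmadhikari and K. Joag-Dev, *Unimodality, Convexity, and Applications*. Academic Press, 1988.

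[21] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, no. 4, 1975.
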